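# Randomised Contraction with uniformly random orders takes logarithmically many steps on every connected graph of bounded average degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomised Contraction algorithm of Bögeholz, Brand and Todor finds the connected components of an $n$-vertex graph in $O(\log n)$ expected steps. We study the version that uses a fresh, uniformly random vertex order at each step, and show that the bound cannot be improved on *any* connected graph of bounded average degree. Every connected graph with at most $dn$ edges requires $\Omega(\log n/d^2)$ expected steps, whatever its diameter or expansion. Some dependence on $d$ is necessary: for each fixed $d\ge4$, we construct arbitrarily large connected graphs with at most $dn$ edges that need only $O(\log n/\log d)$ expected steps.

## I. Introduction

When connected components are computed inside a distributed database, each pass over the graph costs several queries, so the number of passes is a basic measure of efficiency. Randomised Contraction [1] orders the vertices at random, maps each vertex to the first vertex of its closed neighbourhood, and repeats on the image. It finishes after $O(\log n)$ steps in expectation.

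A path shows that this is tight in the worst case. Large graphs rarely resemble paths, however, and other parallel algorithms need only $O(\log\log n)$ rounds on well-connected inputs [2], [5], [6]. One might expect Randomised Contraction to speed up as well. In a random regular graph, for instance, contraction raises the degrees, and higher degrees make the next contraction stronger.

We show that no such speed-up occurs. Our results concern independent, uniformly random orders, called the *random reals method* in [1].

**A lower bound for each input.** Every connected graph with $n$ vertices and at most $dn$ edges needs $\Omega(\log n/d^2)$ expected steps. The expected number of steps is therefore $\Theta(\log n)$ on every tree, every connected planar graph and every bounded-degree expander. More generally, it suffices that a connected graph has $n^{\Omega(1)}$ vertices of bounded degree, however dense the rest of it may be.

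**The exact range of densities.** For each fixed $d\ge4$, there are arbitrarily large connected graphs with at most $dn$ edges that need only $O(\log n/\log d)$ expected steps. A limit on the average degree thus forces logarithmic time on all connected graphs precisely when that limit is bounded.

Section II reviews earlier work and Section III fixes notation. Section IV explains why direct arguments fail. Section V proves the lower bound, Section VI gives the construction, and Section VII concludes. One calculation is deferred to the Appendix.

## II. Related work

Bögeholz, Brand and Todor [1] prove that a step retains, in expectation, at most $3/4$ of the non-isolated vertices. They improve this to $2/3$ for uniformly random orders and give a graph that retains about $56.3\%$. That example concerns a single step.

The closest lower bound is due to Łącki, Mirrokni and Włodarczyk [2]. Their LocalContraction algorithm takes minima over neighbourhoods of radius two. They show that it, and several other algorithms, need $\Omega(\log n)$ rounds on a path. They also show that a modified version needs only $O(\log\log n)$ rounds on random graphs whose expected degree is at least a suitable multiple of $\log n$. Liu and Tarjan [3] prove a lower bound logarithmic in the diameter for a class of labelling algorithms. They also give a suitably numbered graph of constant diameter on which two of their algorithms need $\Omega(\log n)$ steps. Andoni et al. [4] construct hard instances for Hash-to-Min. These bounds use either the diameter or a specially chosen graph. We know of no earlier logarithmic bound for Randomised Contraction that holds on every sparse connected input.

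In the massively parallel model, Assadi, Sun and Weinstein [5] achieve $O(\log\log n)$ rounds on sparse graphs of constant spectral gap. Behnezhad et al. [6] achieve $O(\log D+\log\log n)$ rounds for diameter $D$. Our result shows that Randomised Contraction uses exponentially more rounds than these algorithms on every family of bounded-degree expanders.

Our proofs borrow Hall's theorem, Poissonisation, and the device of weighting a survivor by the inverse of its survival probability. The last is a form of the size-biasing used for branching processes [7].

## III. Problem description

Graphs are finite, simple and undirected. We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of $v$.

Let $G_0=G=\langle V,E\rangle$. At step $i$, each vertex of $G_{i-1}$ draws an independent label $h_i(v)$, uniform in $[0,1]$, and *chooses* the vertex $r_i(v)$ of least label in its closed neighbourhood. The graph $G_i$ is given by
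$$V_i=r_i(V_{i-1}),\qquad E_i=\{r_i(u)r_i(v): uv\in E_{i-1},\ r_i(u)\ne r_i(v)\}.$$
Let $T(G)$ be the first $i$ with $E_i=\emptyset$. We retain isolated vertices, which does not affect $T$.

The *cluster* of a vertex of $G_i$ is the set of original vertices mapped to it by $r_i\circ\cdots\circ r_1$. Two vertices are adjacent exactly when an edge of $G$ joins their clusters. If $G$ is connected then so is $G_i$, and $T(G)>i$ whenever $|V_i|\ge2$. Components evolve separately, so a lower bound for one component is a lower bound for the whole input.

The only result we need from [1] (Theorem 1 and Section VI-A there) is that every graph satisfies
$$\Pr(T(G)>i)\le(3/4)^i|V|.\tag{1}$$

## IV. Simple proof attempts

Vertices that make the same choice are at distance at most two. A connected graph of diameter $D$ therefore needs at least $\log_3(D+1)$ steps. On a bounded-degree expander, this gives only $\Omega(\log\log n)$.

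Alternatively, one can count the vertices that choose themselves. Their expected number is $\sum_v1/(\deg v+1)$, as in the usual proof of the Caro–Wei bound. This is linear in $n$ for a sparse graph, but the contracted graph can have much larger degrees. The argument deteriorates quickly when iterated.

A better plan is to follow vertices of small degree that choose themselves and are chosen by nobody else, because their degrees cannot grow. This meets two difficulties.

First, the number of such vertices need not be concentrated. In a star, the surviving fraction of the leaves is governed by the label of the centre.

Second, such vertices can all vanish at once. Take many disjoint edges $v_ju_j$, join every $v_j$ to a vertex $g_0$, and join every $u_j$ to vertices $g_1,\dots,g_q$. With probability $1/(q+1)$, the vertex $g_0$ has the least label among $g_0,\dots,g_q$. Every $v_j$ that chooses itself is then also chosen by $u_j$.

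A proof must therefore handle influential labels, and it must allow degrees to grow in a controlled way.

## V. The lower bound

### A. The basic idea

We maintain a small set $H$ of *heavy* vertices and call the others *light*. Heavy labels may influence many of the vertices that we follow, so we accept whatever values they take. Each light label will influence only a few.

Heaviness is inherited. After a step with choice map $r$ and new vertex set $V'$, the heavy set becomes
$$H^+=r(H)\cup(H\cap V'),\qquad\text{so that } |H^+|\le2|H|.\tag{2}$$

Let $v$ be light and let $u$ be a light neighbour of $v$. A *witness* for $u$ is a light vertex in $N(u)\setminus N[v]$. If a witness has a smaller label than $v$, then $u$ does not choose $v$. When $u$ has no witness, we call it a *dead end* of $v$.

We may be unable to stop a dead end from merging into $v$. However, it brings only heavy neighbours with it, and if it does not merge then its image is heavy. Either way, $v$ loses a light neighbour for good. This limits how often its degree can grow.

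### B. Spreading the witnesses

For each light neighbour of $v$ that is not a dead end, we select one witness. Let $L_v$ consist of $v$, its light neighbours and the selected witnesses.

**Lemma 1.** *Let $U$ be a set of at most $N$ light vertices, each with at most $a$ light neighbours, and let $\Delta$ be a positive integer. After making at most $2aN/\Delta$ further vertices heavy, one can select witnesses for the remaining light vertices of $U$ so that no vertex lies in more than $2\Delta+1$ of their sets $L_v$.*

*Proof.* First make heavy every light vertex adjacent to more than $\Delta$ members of $U$. There are at most $aN/\Delta$ of these.

A *request* is a pair $(v,u)$, where $v\in U$ and $u$ is a neighbour of $v$ that is still light. Its *options* are the light vertices of $N(u)\setminus N[v]$. There are at most $aN$ requests. Let $Z$ be a largest set of light vertices such that at least $\Delta|Z|$ requests have all their options in $Z$. The empty set qualifies, so $Z$ exists, and $|Z|\le aN/\Delta$.

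Consider a non-empty set $R$ of requests, each with an option outside $Z$. Let $Y$ be the set of their options outside $Z$. At least $\Delta|Z|+|R|$ requests have all their options in $Z\cup Y$, so the maximality of $Z$ gives $|R|<\Delta|Y|$.

Apply Hall's theorem with $\Delta$ copies of each vertex. It assigns an option outside $Z$ to every request that has one, using no vertex more than $\Delta$ times. Now make $Z$ heavy and use the assigned options as witnesses. A light vertex occurs at most once as $v$, at most $\Delta$ times as a neighbour, and at most $\Delta$ times as a witness. ∎

### C. A single step

Fix a light vertex $v$ and its selected witnesses. Suppose that $v$ has at most $\ell\le a$ light neighbours and at most $\delta-2$ neighbours in all. Let $\theta$ be the minimum of $1/2$ and the labels of the heavy neighbours of $v$. Let $A_v$ be the event that

- the label of $v$ lies in $(\theta/2,\theta)$,
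- every light neighbour of $v$ has label above $1/2$, and
- every selected witness has label below $\theta/2$.

These conditions concern disjoint sets of light vertices. Given the heavy labels, $A_v$ depends only on the labels in $L_v$, and its conditional probability satisfies
$$p_v\ge(\theta/2)^{a+1}2^{-a}\ge(\theta/4)^{a+1}.\tag{3}$$

Let $D$ be the set of dead ends of $v$. For $u\in D$, the set $Q_u=N(u)\setminus N[v]$ consists of heavy vertices. Define
$$\ell'=\ell-|D|,\qquad \delta'=\delta+\sum_{u\in D}|Q_u|\cdot\mathbf 1[\text{all labels in }Q_u\text{ exceed }\theta/2].\tag{4}$$
Neither quantity depends on the light labels.

**Lemma 2.** *Put $s=1/(2a+2)$. Then:*

1. $\mathrm E(p_v^{-s})\le4\sqrt\delta$.
2. $\mathrm E(3^{\ell'}\delta')\le3^\ell\delta$.
3. *If $A_v$ occurs, then $v$ is a vertex of the contracted graph. If also $v\notin H^+$, then it has at most $\ell'$ light neighbours there, and at most $\delta'-2$ neighbours in all.*

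*Proof.* We have $\Pr(\theta\le x)\le\delta x$ for all $x\ge0$. For $x<1/2$ this is a union bound, and otherwise it follows from $\delta\ge2$. Thus $\theta$ stochastically dominates a uniform variable on $[0,1/\delta]$, and $\mathrm E(\theta^{-1/2})\le2\sqrt\delta$. By (3), $p_v^{-s}\le2\theta^{-1/2}$, which proves part 1.

For non-empty $Q_u$, let $m$ be its least label. Since $Q_u$ is disjoint from $N[v]$, the variables $m$ and $\theta$ are independent. Hence
$$\Pr(m>\theta/2)\le2\delta\,\mathrm E(m)=\frac{2\delta}{|Q_u|+1}.$$
It follows that $\mathrm E(\delta')\le(1+2|D|)\delta\le3^{|D|}\delta$, proving part 2.

On $A_v$, the vertex $v$ has the least label in $N[v]$ and chooses itself. Suppose that $v\notin H^+$, and let $J$ be the set of neighbours that choose $v$. No member of $J$ is heavy, by (2), and none has a witness. So $J\subseteq D$. For $u\in J$, all labels in $Q_u$ exceed that of $v$, and hence exceed $\theta/2$.

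Every neighbour of $v$ in the contracted graph has the form $r(y)$, where $y\in N(v)\setminus J$ or $y\in Q_u$ for some $u\in J$. This gives the bound $\delta'-2$.

If $y$ is heavy, then $r(y)\in H^+$. If $y\in D\setminus J$, then $r(y)$ has a smaller label than $v$, so it lies in $Q_y$ and again belongs to $H^+$. Only the light neighbours outside $D$ remain, and there are at most $\ell'$ of them. ∎

### D. Many steps

We allow an initial set $H_0$ of heavy vertices. The main case is $H_0=\emptyset$ and $a=k$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is an $N_0$ such that the following holds for all integers $N\ge N_0$, $k\ge1$ and $a\ge0$. Let $G$ be connected and let $H_0$ be a set of at most $\sqrt N$ vertices. Suppose that $N$ vertices outside $H_0$ each have degree at most $k$ and at most $a$ neighbours outside $H_0$. Then, with probability at least $1-\epsilon$,*
$$T(G)>\frac{\ln N}{80(a+1)\bigl(a+1+\ln(k/\epsilon)\bigr)}.$$

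*Proof.* Let $t$ be the integer part of the right-hand side. It suffices to show $T(G)>t$. We may assume $t\ge1$, which implies $a+1\le\sqrt{\ln N}$. All $o(\cdot)$ terms below refer to $N\to\infty$ and are uniform in $G$, $k$ and $a$. Put
$$\Delta=\lceil\sqrt N\rceil,\qquad B=20\cdot3^a(k+2)/\epsilon.$$

Each of the $N$ given vertices carries a *weight* $w$, a *price* $\pi$, and numbers $\ell$ and $\delta$. Write $\psi=3^\ell\delta$. Initially $H=H_0$, and all $N$ vertices are *active*, with $w=\pi=1$, $\ell=a$ and $\delta=k+2$. A vertex may later be *retired*, after which its numbers never change.

We expose each step of the algorithm in four stages.

1. Apply Lemma 1 to the active vertices. Retire those that become heavy.
2. Reveal the heavy labels. For each active $v$, replace $\pi$ by $\pi/p_v$ and update $\ell,\delta$ by (4). Retire $v$ if now $\pi>N^{1/5}$ or $\psi>B$.
3. Reveal the light labels. For each active $v$, replace $w$ by $w/p_v$ if $A_v$ occurs. Otherwise set $w=0$ and retire $v$.
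4. Contract, and update $H$ by (2). Retire the active vertices that become heavy.

By Lemma 2(3) and induction, between steps every active vertex is a light vertex of the current graph, with at most $\ell$ light neighbours and at most $\delta-2$ neighbours. It also satisfies $w=\pi\le N^{1/5}$ and $\delta\le\psi\le B$.

We show that the total weight stays close to $N$ for $t$ steps, and that retired vertices hold little of it.

*Total weight.* Condition on everything before stage 3 of a step. The total weight changes by
$$\sum_{v\text{ active}}w(v)\left(\mathbf 1[A_v]/p_v-1\right).$$
Each term has mean zero and variance at most $w(v)^2/p_v\le N^{2/5}$, since $w(v)/p_v$ is the updated price. Terms with disjoint sets $L_v$ are independent. By Lemma 1, each $L_v$ meets at most $(2a+1)(2\Delta+1)$ of these sets. The sum therefore has variance $O((a+1)N^{1.9})$.

The total weight is thus a martingale whose variance after $t$ steps is $O(t(a+1)N^{1.9})=o(N^2)$. With probability $1-o(1)$, it ends above $0.9N$.

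*Vertices retired as heavy.* Each step adds at most $2a\sqrt N$ heavy vertices and then at most doubles their number. So $|H|\le2^t(4a+1)\sqrt N$ throughout. Since $2^t\le N^{1/80}$, the weight retired in stages 1 and 4 is at most
$$2t\cdot2^t(4a+1)\sqrt N\cdot N^{1/5}=o(N).$$

*Vertices retired with $\psi>B$.* The new values of $\psi$ and $\pi$ are determined by stage 2, and stage 3 preserves the conditional mean of every weight. Lemma 2(2) therefore gives, after $t$ steps,
$$\mathrm E\sum_vw(v)\psi(v)\le3^a(k+2)N.$$
The vertices with $\psi>B$ consequently have expected total weight at most $\epsilon N/20$. Their weight exceeds $N/10$ with probability at most $\epsilon/2$.

*Vertices retired with $\pi>N^{1/5}$.* In the same way, Lemma 2(1) gives
$$\mathrm E\sum_vw(v)\pi(v)^s\le(4\sqrt B)^tN.$$
We have $\ln(4\sqrt B)\le4(a+1+\ln(k/\epsilon))$, so the choice of $t$ ensures $(4\sqrt B)^t\le N^{s/10}$. These vertices therefore have expected total weight at most
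$$N^{1+s/10-s/5}=N\exp\left(-\frac{\ln N}{20(a+1)}\right)=o(N).$$
Their weight exceeds $N/10$ with probability $o(1)$.

Altogether, with probability at least $1-\epsilon/2-o(1)$, the active vertices hold weight at least $N/2$ after $t$ steps. There are then at least $N^{4/5}/2\ge2$ of them, and they are distinct vertices of the connected graph $G_t$. Hence $T(G)>t$. ∎

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for every integer $d\ge1$, every connected graph with $n\ge2$ vertices and at most $dn$ edges satisfies*
$$c\,\frac{\ln n}{d^2}\le\mathrm E\,T(G)\le C\ln n.$$

*Proof.* At least half the vertices have degree at most $4d$. Apply Theorem 1 with $H_0=\emptyset$, $a=k=4d$ and $\epsilon=1/2$. Bounded values of $n$ are covered by $T\ge1$. The upper bound follows from (1). ∎

## VI. Sparse graphs that contract quickly

### A. The construction

A vertex with $d$ neighbours of very high degree survives a step with probability about $1/(d+1)$. To sustain this rate of loss, its neighbours must remain distinct for many steps. We arrange this by giving them degrees of very different sizes.

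Fix an integer $d\ge4$. In this section and the Appendix, $t$ is an integer tending to infinity, and implied constants may depend on $d$. Put
$$S=\lceil e^{3t}\rceil,\qquad K=\lceil e^{3t/d}\rceil,\qquad \lambda=d^te^{42t}.$$
Take disjoint sets $C_1,\dots,C_d$ of *hubs*, with $|C_j|=SK^j$. For large $t$, the total number $M$ of hubs is at most $e^{7t}$.

A *type* is an element of $\Omega=C_1\times\cdots\times C_d$. Independently for each type, create a Poisson number of *spokes*, with mean $\lambda/|\Omega|$. Join each spoke to the $d$ hubs of its type. There are no other edges.

This graph has $|E|\le d|V|$. With probability $1-o(1)$ it has between $\lambda/2$ and $2\lambda$ vertices. It is also connected with probability $1-o(1)$, because two hubs in different classes lack a common spoke with probability at most $\exp(-\lambda/M^2)$.

### B. The surviving spokes

A *hub cluster* is a vertex of the current graph whose cluster contains a hub. Initially all spokes are *live*. At each step, for each hub cluster $X$, let $y(X)$ be the adjacent live spoke of least label. For a hub $g$ lying in $X$ at the start of step $s$, write
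$$x_s(g)=h_s(X),\qquad m_s(g)=h_s(y(X)),$$
with $m_s(g)=1$ if $y(X)$ does not exist. A live spoke of type $\tau$ stays live if its label lies strictly above $\max_{g\in\tau}m_s(g)$ and strictly below $\min_{g\in\tau}x_s(g)$. It then chooses itself and is chosen by nobody else. A live spoke is thus always a singleton cluster, adjacent only to hub clusters.

A spoke that ceases to be live can remain a vertex of the graph only if it is some $y(X)$. Consequently,
$$G_i\text{ has at most }(i+1)M\text{ vertices other than live spokes.}\tag{5}$$

Let $\mathcal F_i$ record the graph and the first $i$ steps, omitting the spokes that are still live. Given $\mathcal F_i$, the numbers of live spokes of the various types are independent Poisson variables, with means
$$\nu_i(\tau)=\frac{\lambda}{|\Omega|}\int_{[0,1]^i}\prod_{g\in\tau}\mathbf 1[m(g)<z<x(g)]\,dz.\tag{6}$$
Here $x(g)=(x_1(g),\dots,x_i(g))$, similarly for $m(g)$, and inequalities are coordinatewise. For $i=0$ the integral is $1$.

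To verify this by induction, note that the pairs (type, label) of the live spokes at step $i+1$ form a Poisson process on $\Omega\times[0,1]$. Expose the labels of all other vertices, and then the points $y(X)$. The latter amounts to exposing the region $z\le\max_{g\in\tau}m_{i+1}(g)$, which contains those points and no others. Expose also the region $z\ge\min_{g\in\tau}x_{i+1}(g)$. On the unexposed region the process is still Poisson with the same intensity. For each type, the length of this region is the new factor in (6).

For $z\in[0,1]^i$, define
$$F_j(z)=\frac{|\{g\in C_j:z<x(g)\}|}{|C_j|},\qquad \rho(z)=\prod_{s\le i}(1-z_s).$$
Summing (6) over all types gives
$$\nu_i(\Omega)\le\lambda\int_{[0,1]^i}\prod_{j=1}^dF_j(z)\,dz.\tag{7}$$
We will show that each $F_j$ stays close to $\rho$, because no cluster collects many hubs.

### C. Keeping the hubs apart

The *rank* of a hub cluster is the least $j$ for which it contains a hub of $C_j$. A hub of $C_j$ is *displaced* if its cluster has rank below $j$. A hub cluster $X$ is *unlucky* in a step if the type of $y(X)$ includes a hub outside $X$ that is displaced at the start of that step. Otherwise $X$ is *lucky*.

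Put $\eta=e^{-t}$, $\sigma=e^{-16t}$, $\mu=e^{-17t}$ and $L=(dt)^{9d}$. Call a time $i\le t$ *regular* if the following hold for every $1\le s\le i$.

- **(R1)** At step $s$, every hub has $m_s(g)\le\mu$, and every vertex other than a live spoke has label above $\mu$.
- **(R2)** Every hub has $x_1(g)\cdots x_s(g)\ge\sigma$.
- **(R3)** $|F_j(z)-\rho(z)|\le s\eta/t$ for all $j$ and all $z\in[0,1]^s$.
- **(R4)** No hub lies in an unlucky cluster in more than $8d$ of the first $s$ steps.

Time $0$ is regular, and regularity of time $i$ is determined by $\mathcal F_i$.

**Lemma 3.** *At a regular time, every cluster contains at most $L$ hubs.*

*Proof.* By (R1), each hub cluster $X$ has always chosen $y(X)$. Consider the hub clusters that choose a given spoke $y$ in some step. There are at most $d$ of them. Let $j$ be their least rank.

At most one of those with rank $j$ is lucky. Indeed, suppose that $X$ and $X'$ both are. Each contains a hub adjacent to $y$. That hub is not displaced, because the other cluster is lucky. Both hubs therefore lie in $C_j$, whereas $y$ has only one neighbour there.

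Give the number $0$ to a cluster of rank $j$, taking the lucky one if it exists. Give the others distinct numbers from $1,\dots,d-1$. A cluster with a non-zero number is either unlucky or merges into a cluster of smaller rank. By (R4), the successive clusters of any hub receive non-zero numbers at most $8d+(d-1)\le9d$ times.

Distinct hubs in the same final cluster have distinct sequences of numbers, since the sequences differ at the step where the hubs first meet. There are at most $(1+(d-1)t)^{9d}\le L$ possible sequences. ∎

The next lemma follows from (6) by estimating integrals, and is proved in the Appendix.

**Lemma 4.** *Let $t$ be sufficiently large, and condition on $\mathcal F_i$ at a regular time $i<t$. Every hub cluster is adjacent to at least $e^{18t}$ live spokes in expectation, and is unlucky in step $i+1$ with probability at most $e^{-t/d}$.*

**Lemma 5.** *Time $t$ is regular with probability $1-o(1)$.*

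*Proof.* For each condition, we bound the probability that it fails at the first irregular time.

(R1). By Lemma 4, a given hub cluster has no adjacent live spoke of label at most $\mu$ with probability at most $\exp(-e^t)$. By (5) and a union bound, the total failure probability is at most $tM\exp(-e^t)+t(t+1)M\mu=o(1)$.

(R2). For a fixed hub, $x_1(g),\dots,x_t(g)$ are independent and uniform, so $\mathrm E\prod_sx_s(g)^{-1/2}=2^t$. By Markov's inequality, the failure probability is at most $M2^t\sqrt\sigma\le(2/e)^t$.

(R3). Condition on $\mathcal F_i$ at a regular time $i$. As $z$ varies, the set $A=\{g\in C_j:z<x(g)\}$ takes at most $(M+1)^t$ values. For fixed $A$ and $\zeta\in[0,1]$,
$$F_j(z,\zeta)=\sum_Xc_X\mathbf 1[h_{i+1}(X)>\zeta],\qquad c_X=\frac{|X\cap A|}{|C_j|}.$$
This is a sum of independent variables, and its mean is $(1-\zeta)F_j(z)$. Hoeffding's inequality [8] bounds the probability of a deviation above $u$ by $2\exp(-2u^2/\sum_Xc_X^2)$. Lemma 3 gives $\sum_Xc_X^2\le L/S$. For $u=\eta/(2t)$, the probability is therefore at most $2\exp(-e^t/(2t^2L))$.

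Take a union bound over $i$, $j$, $A$ and a grid of values of $\zeta$ with mesh at most $\eta/(2t)$. There are only $e^{O(t^2)}$ cases, so the total is $o(1)$. By monotonicity in $\zeta$, the deviation is then at most $\eta/t$ everywhere, which gives (R3) at time $i+1$.

(R4). By Lemma 4 and a union bound over hubs and sets of $8d$ steps, the failure probability is at most $Mt^{8d}(e^{-t/d})^{8d}\le t^{8d}e^{-t}$. ∎

### D. Number of steps

**Theorem 2.** *For every integer $d\ge4$ there are connected graphs $G$ with arbitrarily many vertices $n$, and at most $dn$ edges, such that*
$$\mathrm E\,T(G)\le152\,\frac{\ln n}{\ln d}.$$

*Proof.* If time $t$ is regular, then (7) and (R3) give
$$\nu_t(\Omega)\le\lambda\int(\rho+\eta)^d\le2^d\lambda\left((d+1)^{-t}+e^{-dt}\right)\le2^{d+1}e^{42t}.$$
By Lemma 5, Markov's inequality and (5), we have $|V_t|\le e^{43t}$ with probability $1-o(1)$. Since $150\ln(4/3)>43$, applying (1) to $G_t$ shows that $T\le151t$ with probability $1-o(1)$.

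This probability is over both the graph and the labels. By averaging, we can fix a connected outcome $G$ with $\lambda/2\le n\le2\lambda$ for which $\Pr(T(G)>151t)=o(1)$. Using (1) for the tail beyond $4\ln n$, we obtain
$$\mathrm E\,T(G)\le151t+o(\ln n)+O(1)\le152t$$
for large $t$. Finally, $\ln n\ge t\ln d$. ∎

These graphs satisfy the hypothesis of Theorem 1 with $a=0$, $k=d$, the hubs as $H_0$, and $N$ the number of spokes. For fixed $a$ and $\epsilon$, the bound $\Omega(\log N/\log k)$ of Theorem 1 is therefore best possible up to a constant factor, including its dependence on $k$.

**Corollary 2.** *Let $d(n)\ge1$ be non-decreasing. The estimate $\mathrm E\,T(G)=\Theta(\log n)$ holds uniformly over all connected graphs with $n$ vertices and at most $d(n)\,n$ edges if and only if $d(n)$ is bounded.*

*Proof.* If $d(n)$ is bounded, use Corollary 1. Otherwise, for every fixed $d\ge4$, the class contains all sufficiently large graphs from Theorem 2. The ratio $\mathrm E\,T(G)/\ln n$ then comes arbitrarily close to zero. ∎

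## VII. Conclusions

For connected graphs of bounded average degree, no further assumption on the input can improve the order of the logarithmic guarantee of [1] under uniformly random orders. However quickly most of the graph collapses, polynomially many vertices of small degree are likely to remain for logarithmically many steps. The effect depends on the radius-one rule: the radius-two rule of [2] contracts a star in a single phase.

Our results are asymptotic, and we have not optimised the constants. For general connected graphs with at most $dn$ edges, they place the best-case coefficient of $\log n$ between $\Omega(1/d^2)$ and $O(1/\log d)$, and its exact order remains open. Our proofs also do not cover the finite fields method of [1], whose labels are only approximately pairwise independent.

## Appendix: Proof of Lemma 4

Fix a regular time $i$ and a hub $g\in C_j$. For $p\ge0$, put
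$$I_p=\int_{0<z<x(g)}\rho(z)^p\,dz=\prod_{s\le i}\frac{1-(1-x_s(g))^{p+1}}{p+1}.$$
By (R2), $I_0\ge\sigma$. Comparing factors gives
$$I_{d-1}\ge d^{-t}I_0,\qquad I_{d-2}\le\left(\frac d{d-1}\right)^tI_{d-1}\le e^{t/(d-1)}I_{d-1}.\tag{8}$$
Since $e^{d-2}>d$ for $d\ge4$, it follows that
$$\eta^{d-2}I_0=o(I_{d-1}).\tag{9}$$

*All spokes at $g$.* Let $\alpha_g$ be the total $\nu_i$-mass of the types containing $g$. In (6), restrict the integral to $z_s>\mu$ for all $s$. By (R1), the conditions involving $m$ then hold automatically. Hence
$$\alpha_g\ge\frac\lambda{|C_j|}\int_{\mu<z<x(g)}\prod_{l\ne j}F_l(z)\,dz.$$
By (R3), the integrand is at least $\max(\rho-\eta,0)^{d-1}\ge2^{-d}\rho^{d-1}-\eta^{d-1}$.

Each factor of $I_{d-1}$ is at least $\sigma/d$, and the restriction $z_s>\mu$ reduces it by at most $\mu$. The restriction therefore removes at most a fraction $td\mu/\sigma=o(1)$ of $I_{d-1}$. Together with (9), this gives, for large $t$,
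$$\alpha_g\ge2^{-d-2}\frac\lambda{|C_j|}I_{d-1}.\tag{10}$$
By (8), the right-hand side is at least $2^{-d-2}\lambda d^{-t}\sigma/M\ge2^{-d-2}e^{19t}\ge e^{18t}$. This proves the first assertion.

*Spokes with a displaced hub.* Let $\beta_g$ be the total $\nu_i$-mass of the types containing $g$ and a displaced hub other than $g$. By Lemma 3, the number of displaced hubs in $C_l$ is at most
$$L(|C_1|+\dots+|C_{l-1}|)\le2L|C_l|/K.$$
In (6), sum over the class of the displaced hub, drop that hub's indicator, and apply (R3) to the remaining $d-2$ classes. Using (8) and (9),
$$\beta_g\le\frac\lambda{|C_j|}\cdot\frac{2dL}K\int_{0<z<x(g)}(\rho+\eta)^{d-2}\,dz=O\left(\frac\lambda{|C_j|}\cdot\frac LK\,e^{t/(d-1)}I_{d-1}\right).$$
By (10), $\beta_g/\alpha_g=O(Le^{t/(d-1)}/K)$.

Now let $X$ be a hub cluster. Given that $y(X)$ exists, its type is distributed in proportion to $\nu_i$ on the types that meet $X$. Their total mass is at least $\alpha_g$ for each hub $g\in X$. Hence
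$$\Pr(X\text{ is unlucky}\mid\mathcal F_i)\le\sum_{\text{hubs }g\in X}\frac{\beta_g}{\alpha_g}=O\left(L^2e^{t/(d-1)-3t/d}\right).$$
Since $1/(d-1)\le4/(3d)$ and $L$ is polynomial in $t$, this is at most $e^{-t/d}$ for large $t$. ∎
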